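# A Superpolynomial Sample Lower Bound for Locally Private Nonconvex Aggregative Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—The agents in an aggregative optimization problem interact only through an $r$-dimensional aggregate. One may therefore hope that the cost of privacy is polynomial in $r$ and nearly independent of the dimension $n$ of their decisions. We disprove this for smooth nonconvex stochastic objectives. Let $k=\min\{r,\log n\}$. Under pure local differential privacy with budget one, two agents need $2^{\Omega(\sqrt k)}$ samples to bring the population gradient norm below $1/\mathrm{poly}(k)$. The bound holds even if no decision is published, the loss functions are fully known, and interaction and computation are unlimited. We also show that the obstruction requires mutual distrust. With a trusted curator, or with privacy for only one of the two agents, a computationally inefficient algorithm needs a number of samples that is polynomial in $r$ and independent of $n$. The lower bound combines fingerprinting with a two-party Sperner problem. The upper bound uses the topological central point theorem.

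## I. Introduction

In distributed aggregative optimization [2], $m$ agents solve

$$\min_{\boldsymbol x}\ F(\boldsymbol x)=\sum_{i=1}^m f_i(x_i,g(\boldsymbol x)),\qquad g(\boldsymbol x)=\frac1m\sum_{i=1}^m g_i(x_i), \tag{1}$$

where $x_i\in\mathbb R^{n_i}$, $n=\sum_i n_i$, and $g$ takes values in $\mathbb R^r$. Chen and Wang [1] study the case in which both $f_i$ and $g_i$ are expectations over sensitive data. For nonconvex $F$, they state a rate close to $T^{-1/2}$ for the squared gradient norm after $T$ samples, under local differential privacy (LDP) with a finite budget.

Their algorithm broadcasts a noisy copy of the whole decision vector, so its constants grow polynomially with $n$. They argue that unshared trajectories drift apart on adjacent datasets, and they regard the additional exchange as necessary. That argument concerns one method of bounding sensitivity. It leaves open whether another algorithm could avoid the dependence on $n$, which in personalized learning is the total size of the models.

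Several results suggest that it could. Keeping parameters local lowers the cost of privacy in personalized learning [3], [4], and partial sharing has recently been used in decentralized nonconvex optimization [5]. Lowy and Liu [6] remove the inner dimension from centrally private bilevel optimization when the inner problem is strongly convex.

The standard lower-bound methods do not settle the question. Fingerprinting [7], [8] needs a high-dimensional release. The black-box bounds of [10], [11] count function evaluations. Two-party privacy bounds [9] can exploit communication complexity, but stationary points of (1) require little communication.

Our contributions are as follows.

- We prove that no pure LDP algorithm finds $\alpha$-stationary points of smooth nonconvex instances of (1) from $\mathrm{poly}(r,\log n,1/\alpha)$ samples at budget one. Hence the constant in the nonconvex guarantee of [1] cannot be reduced to $\mathrm{poly}(r,\log n)$, even if its rate is weakened to $T^{-\gamma}$ for an arbitrarily small $\gamma>0$.
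- For two agents, we give an algorithm whose sample size is polynomial in $r$, $1/\alpha$ and $1/\epsilon$ and independent of $n$, provided that one selection step is performed by a trusted party. It does not require stable trajectories. Without a trusted party, it is still independent of $n$, at a cost exponential in $r$.

To our knowledge, neither result was known. The lower bound draws on hidden-path constructions for fixed points [12] and their two-party versions [13]. It also uses the idea of Gao, Roghani, Rubinstein and Saberi [14] that composing planar Sperner instances makes even three colors hard to bring together. Other borrowed tools are credited where they appear.

Sec. II formulates the problem. Sec. III describes the hard instances, and Sec. IV states the lower bound. Sec. V gives the upper bounds, and Sec. VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, $\Delta_N$ is the probability simplex in $\mathbb R^N$, and $u_+=\max\{u,0\}$. We write $\rho(u)=\sqrt{1+\|u\|^2}-1$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and "polylog" means $(\log T)^{O(1)}$.

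## II. Preliminaries and Problem Formulation

### A. Distributed stochastic aggregative optimization

We take $m=2$ and, as in the nonconvex case of [1], impose no constraints. Let

$$f_i(x,y)=\mathbb E[h_i(x,y;\varphi_i)],\qquad g_i(x)=\mathbb E[l_i(x;\xi_i)].$$

The functions $h_i,l_i$ are public and the distributions are unknown. Agent $i$ holds $T$ independent records $(\varphi_i^t,\xi_i^t)$.

**Assumption 1.** For every record, $h_i$ and $l_i$ are $1$-Lipschitz with $1$-Lipschitz derivatives, and $\|l_i(0;\xi_i)\|\le1$. Moreover, $F(0)-\inf F\le1$.

Under this assumption, $\nabla F$ is $L_F$-Lipschitz for an absolute constant $L_F\ge1$, and

$$\nabla_{x_i}F=\nabla_xf_i(x_i,g(\boldsymbol x))+\nabla g_i(x_i)\cdot\tfrac12\textstyle\sum_j\nabla_yf_j(x_j,g(\boldsymbol x)). \tag{2}$$

### B. Local differential privacy

An algorithm is a protocol with any finite number of rounds. The agents have independent private randomness, and all messages are public. At the end, agent $i$ computes $\hat x_i$ from the transcript and its own data. It does not have to publish $\hat x_i$.

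**Definition 1.** An algorithm is $\epsilon$-LDP if replacing one record of either agent changes the probability of every set of transcripts by a factor of at most $e^\epsilon$.

This property follows from Definition 2 of [1] with $\epsilon_1=\epsilon_2=\epsilon$.

**Definition 2.** An algorithm is $\alpha$-accurate if $\mathbb P[\|\nabla F(\hat{\boldsymbol x})\|\le\alpha]\ge0.9$ on every instance satisfying Assumption 1.

## III. The Hard Instances

The construction has three parts.

*Fingerprinting.* The cost of agent 1 forces its decision to encode a vector $p$ that is correlated with an unknown mean. Any such vector computed from the sample is also correlated with individual sampled records. The stochastic aggregate measures these correlations using very noisy keys. The noise is harmless when a fresh key is applied to a fixed $p$, but it prevents the agent from imitating records that it does not hold. This produces a probability vector $\theta$ supported on the labels of the sampled records.

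*Sparsification.* A spread-out $\theta$ need not reveal any label. We therefore divide the labels into three classes and use a Sperner coloring to eliminate one class. After $O(\log T)$ such rounds, at most two labels remain, unless some round meets a three-colored triangle. The coloring is secret-shared between the agents, and privacy prevents them from locating such a triangle reliably. Stationarity forces agent 2 to reproduce the outcome, so it must either locate the triangle or identify a record of agent 1.

*Magnification.* The sparsifying map has Lipschitz constant $2^{O(\log^2T)}$. We absorb it with a nonconvex valley that doubles distances in $p$ at each of $O(\log^2T)$ levels. This costs only a polylogarithmic factor in the gradient norm.

## IV. Sample Complexity Lower Bound

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $T\ge C$ and $\min\{r,\log n\}\ge C\log^2T$. Then there are public loss functions such that, for every $1$-LDP algorithm with $T$ records per agent, some distributions satisfying Assumption 1 give

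$$\mathbb P\big[\|\nabla F(\hat x_1,\hat x_2)\|>(\log T)^{-C}\big]\ge\tfrac13 .$$

This remains true if $\hat x_1$ may depend on the data of both agents.

*Proof.* See Appendix B. ∎

**Corollary 1.** Let $k=\min\{r,\log n\}\ge C$.

(i) Every $k^{-C}$-accurate $1$-LDP algorithm needs $T\ge2^{c\sqrt k}$.

(ii) Suppose that, for some $\gamma>0$, a $1$-LDP algorithm guarantees $\mathbb E\|\nabla F(\hat{\boldsymbol x})\|^2\le A(n,r)T^{-\gamma}$ for all $T$ under Assumption 1. Then $A(n,r)\ge k^{-C}2^{c\gamma\sqrt k}$.

*Proof.* Apply Theorem 1 with the largest admissible $T$. ∎

**Remark 1.** Part (ii) covers the time-averaged criterion of [1, Theorem 1(iii)]: take agent 2's estimate at a uniformly random iteration.

**Remark 2.** The proof uses pure, information-theoretic privacy for both agents. It does not cover approximate or computational privacy, or agents who start with correlated secrets.

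## V. Upper Bounds

**Theorem 2.** Let $\alpha\le1/2$ and $\epsilon\le1$. For two agents, there are $\alpha$-accurate algorithms with the following sample sizes.

(i) $T\le(r/(\alpha\epsilon))^C$, if a curator with access to both datasets may publish one $\epsilon$-differentially private message. Each agent computes its decision from that message and its own data.

(ii) $T\le(\alpha^{-r}/\epsilon)^C$, under $\epsilon$-LDP.

(iii) $T\le((n+r)/(\alpha\epsilon))^C$, under $\epsilon$-LDP.

If only one agent needs privacy, it can act as the curator in (i). Part (iii) is standard and is included for comparison. We do not claim computational efficiency in (i) or (ii).

The algorithm for (i) and (ii) follows sample-and-aggregate [22], with a deletion score as in [10], [11]. The new step is to obtain a high-scoring output from continuity alone, by means of the following result.

**Lemma 1** (Karasev [21, Theorem 1.1]). Let $M=(d+1)q+1$, and let $\Gamma:\Delta_M\to\mathbb R^d$ be continuous. Then some point lies in the image of every face with $M-q$ vertices.

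*Proof of Theorem 2.* Set $\gamma=c\alpha$, $K=\lceil C\alpha^{-2}\rceil$, $R=1+2K$, $d=(4r+1)K$ and $M=(d+1)q+1$, where $q$ is chosen below. Each agent splits its records into $M$ groups of $K$ batches, each batch of size $B$. For $\theta\in\Delta_M$, let $\hat f_i^j,\hat g_i^j$ be the $\theta$-weighted empirical functions of the $j$th batches, $0\le j<K$.

A *candidate* of agent $i$ is an iterate $x^j$, $j<K$, of

$$x^0=0,\qquad x^{j+1}=x^j-L_F^{-1}\big(\nabla_x\hat f_i^j(x^j,y^j)+\nabla\hat g_i^j(x^j)z^j\big), \tag{3}$$

for some $\theta$ and some sequences with $\|y^j\|\le R$ and $\|z^j\|\le1$. Candidates have norm at most $2K$ and are $C^K$-Lipschitz in these parameters. For fixed parameters, $x^j$ is independent of the $j$th batches.

The parameters, together with a test pair $(y,z)$, have a net of mesh $C^{-K}\gamma$ whose size has logarithm $O(K(M+rK))$. Here $\theta$ is measured in $\ell_1$. Take $B=\lceil CR^2\gamma^{-2}K(M+rK)\rceil$. By Hoeffding's inequality in Hilbert space [24], with probability $0.99$ the vectors

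$$\hat g_i^j(x^j),\qquad \nabla\hat f_i^j(x^j,y),\qquad \nabla\hat g_i^j(x^j)z$$

are within $\gamma$ of their population values for all candidates, all $\|y\|\le R$ and all $\|z\|\le1$. We assume this event in the accuracy analysis.

A *cell* is a point $(y_1,y_2,z_1,z_2)$ of a fixed $\gamma$-net of $\{\|y_i\|\le R,\ \|z_i\|\le1\}$. There are $G\le\alpha^{-Cr}$ cells. Write $\bar y,\bar z$ for the two averages. A candidate $x^j$ of agent $i$ is a *witness* for the cell if

$$\|\hat g_i^j(x^j)-y_i\|\le3\gamma,\qquad \|\nabla_y\hat f_i^j(x^j,\bar y)-z_i\|\le3\gamma,$$
$$\|\nabla_x\hat f_i^j(x^j,\bar y)+\nabla\hat g_i^j(x^j)\bar z\|\le\alpha/4 .$$

By (2), witnesses of the two agents for the same cell form an $\alpha$-stationary point.

Let the score $s_i$ of a cell be the least number of groups whose deletion leaves agent $i$ with no witness, when $\theta$ must be supported on the remaining groups. Replacing one record changes $s_i$ by at most one, since the group containing that record can also be deleted.

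We claim that some cell has $s_1,s_2>q$. For each $\theta$, consider the joint run of (3) with

$$y_i^j=\hat g_i^j(x_i^j),\qquad y^j=\bar y^j,\qquad z_i^j=\nabla_y\hat f_i^j(x_i^j,y^j),\qquad z^j=\bar z^j .$$

This run is used only in the analysis. It is gradient descent on $F$ with gradient error $O(\gamma)$, so some estimated gradient has norm at most $\alpha/8$. Let $\Gamma(\theta)\in\mathbb R^d$ list $(y_1^j,y_2^j,z_1^j,z_2^j)$ and the norm of the estimated gradient, for all $j$.

The map $\Gamma$ is continuous. By Lemma 1, one list remains attainable after the deletion of any $q$ groups. Choose an index at which this list records a norm of at most $\alpha/8$, and round its entries to a cell. That cell proves the claim.

(i) The curator selects a cell with probability proportional to $\exp(\epsilon\min\{s_1,s_2\}/2)$, which is $\epsilon$-private [23]. For $q=\lceil2\epsilon^{-1}\ln(100G)\rceil$, both scores of the selected cell are positive with probability $0.99$. Each agent outputs a witness. The sample size $MKB$ has the stated form.

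(ii) Each agent publishes all its scores with independent Laplace noise of scale $G/\epsilon$. For $q=\lceil CG\epsilon^{-1}\log G\rceil$, all errors are at most $q/2$ with probability $0.99$. The agents choose the first cell whose two noisy scores exceed $q/2$ and output witnesses.

(iii) Run $K$ gradient steps at a public iterate. In each step, an agent releases estimates of $g_i$, of $\nabla_yf_i$, and of its block of (2). Each estimate uses a fresh batch of size $B$ and is projected onto the ball of radius $R$, $1$ or $2$, respectively. Laplace noise of scale $2R\sqrt{n+r}/(\epsilon B)$, added before projection, gives privacy because each record is used once. A polynomial $B$ makes all errors at most $\gamma$ with probability $0.99$. Output the iterate with the smallest estimated gradient. ∎

## VI. Conclusions

For smooth nonconvex stochastic aggregative optimization, keeping decisions local does not make pure LDP inexpensive. For two agents with $r\le n$, budget one and accuracy $k^{-C}$, the sample complexity lies between $2^{\Omega(\sqrt k)}$ and $2^{O(k\log k)}$, where $k=\min\{r,\log n\}$. With a trusted curator it is polynomial in $r$. The gap between the two LDP bounds remains open, as does the case of approximate privacy.

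## Appendix

Throughout, $T$ is sufficiently large and $N=100T$.

### A. Auxiliary lemmas

Let $\mathbb B$ be the ball of radius $2$ in $\mathbb R^d$.

**Lemma 2** (Magnification). There is an absolute constant $\kappa>0$ with the following property. For $d\ge K\ge C$, there are a dimension $n_0\le CKd^2$, maps $\Phi_K:\mathbb B\to\mathbb R^{n_0}$ and $p:\mathbb R^{n_0}\to\mathbb B$, and functions $H_z\ge0$ on $\mathbb R^{n_0}$ indexed by $\|z\|\le4$, such that:

(i) Each $H_z$ is $1$-Lipschitz, has an $8$-Lipschitz gradient, and satisfies $H_z(0)\le1$.

(ii) If $\|\Phi_K(p)-\Phi_K(p')\|\le5\kappa$, then $\|p-p'\|\le C2^{-K}$.

(iii) Let $0.99\le\|\mu\|\le1.01$. Let $E$ have $N'\ge C4^K$ rows $e_a$, with $\|E\|\le2$. Put $H=\frac1{N'}\sum_aH_{\mu+e_a}$. If $\|\nabla H(x)\|\le c/K$, then

$$\|x-\Phi_K(p(x))\|\le\kappa\qquad\text{and}\qquad\langle p(x),\mu\rangle\ge\tfrac14 .$$

*Proof.* **Step 1: Features.** We use random Fourier features [19]. Let $A$ be a $D\times d$ standard Gaussian matrix with $D=\lceil Cd^2\rceil$, and put $\omega(p)=D^{-1/2}\exp(\mathrm iAp)\in\mathbb C^D\cong\mathbb R^{2D}$. The singular value bounds and Chevet's inequality [25] give, with probability $0.9$,

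$$\tfrac12\|u\|\le D^{-1/2}\|Au\|\le2\|u\|,\qquad\|Au\|_4\le CD^{1/4}\|u\|\qquad\text{for all }u.$$

Thus the first two derivatives of $\omega$ are bounded by absolute constants. We may also require

$$\|\omega(p)-\omega(p')\|\ge c\min\{1,\|p-p'\|\}\qquad\text{for }\|p-p'\|\le2^{K+2}.$$

For differences below a small constant, this follows from Taylor's formula. For the others, the squared left side depends only on $u=p-p'$ and is an average of bounded variables with mean $2-2e^{-\|u\|^2/2}$. Hoeffding's inequality on a constant-mesh net of size $e^{CdK}$ gives the claim. Fix such an $A$.

**Step 2: The valley.** Fix a smooth even function $w\ge0$, supported on $[-1,1]$ and nonincreasing on $[0,1]$, with $\sum_{j\in\mathbb Z}w(t-j)^2=1$. Let $s(t)=s_02^t$, where $s_0\le1/9$ is a constant chosen below. On $\mathcal Q=\mathbb B\times[0,K]$, define

$$\Phi(p,t)=\Big(t,\ \big(w(t-j)\,\omega(s(j)p)\big)_{j=0}^K\Big),\qquad\Phi_K=\Phi(\cdot,K),\qquad o=\Phi(0,0).$$

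For $q=(p,t)$ and $q'=(p',t')$ with $|t-t'|\le1$, write $|q'-q|^2=s(t)^2\|p'-p\|^2+|t'-t|^2$. Only levels with $|j-t|<2$ are involved, so Step 1 gives

$$\begin{aligned}c\min\{1,|q'-q|\}\le\|\Phi(q')-\Phi(q)\|&\le C|q'-q|,\\ \|\Phi(q')-\Phi(q)-\mathrm d\Phi(q)(q'-q)\|&\le C|q'-q|^2.\end{aligned}\tag{4}$$

For the lower bound, note that the distance is at least $|t-t'|$, and also at least $c\min\{1,s(t)\|p-p'\|\}-C|t-t'|$. The constants in (4) do not depend on $s_0$.

Let $\eta=\kappa^2/(16K)$, and define

$$\nu_z(q)=s(t)\big(\tfrac12-\langle p,z\rangle\big),\qquad\psi_z(q)=\eta\big[K-t+\log_2\big(1+(\nu_z)_+^2\big)\big].$$

Then $0\le\psi_z\le\kappa^2/4$. Along the segment from $q$ to $q'$, the $j$th derivative of $\nu_z$ is $O((1+|\nu_z|)|q'-q|^j)$ for $j=1,2$. Hence that of $\psi_z$ is $O(\eta|q'-q|^j)$ almost everywhere.

Let $\chi(0)=0$, where $\chi'$ equals $1$ on $[0,\kappa^2]$, equals $0$ on $[2\kappa^2,\infty)$, and is linear in between. With $\lambda=c_1\eta$ for a small constant $c_1$, set

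$$W_z(x)=\min_{q\in\mathcal Q}\big\{\tfrac12\|x-\Phi(q)\|^2+\psi_z(q)\big\},\qquad H_z(x)=\chi(W_z(x))+\lambda\rho(x-o).$$

**Step 3: Smoothness.** Write $J_x$ for the function being minimized. Suppose that its minimizer $q$ satisfies $\|x-\Phi(q)\|\le5\kappa$. For small $\kappa$, first-order optimality and (4) give

$$J_x(q')\ge J_x(q)+\tfrac14\|\Phi(q')-\Phi(q)\|^2\qquad\text{if }\|\Phi(q')-\Phi(q)\|\le15\kappa, \tag{5}$$

because the Taylor errors are $O(\kappa+\eta)|q'-q|^2$. The same holds with $\psi_z$ replaced by zero.

Add (5) for two nearby points $x,x'$ with minimizers $q,q'$. This yields

$$\tfrac12\|\Phi(q')-\Phi(q)\|^2\le\langle x'-x,\Phi(q')-\Phi(q)\rangle .$$

So on $\{W_z<12\kappa^2\}$ the minimizer is unique, and $\nabla W_z=x-\Phi(q)$ is locally $3$-Lipschitz. Its norm is at most $2\kappa$ wherever $\chi'(W_z)\ne0$. This proves (i). Part (ii) follows from (4).

Now choose constants $s_0,t_0\in(0,1/9]$ so small that $\|\Phi(p,t)-o\|\le\kappa/2$ for $t\le t_0$.

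**Step 4: Stationary points.** Let $\Phi(q)$, with $q=(p,t)$, be a nearest point to $x$ in $\Phi(\mathcal Q)$. Set $p(x)=p$ and $\delta=x-\Phi(q)$. If $\|\delta\|\ge2\kappa$, only the term $\lambda\rho$ contributes to the gradient, and $\|\nabla H(x)\|\ge\lambda\kappa$.

Otherwise, let $q_a$ be the minimizer for $z=\mu+e_a$, and put $\delta_a=x-\Phi(q_a)$. Inequality (5) with zero potential, together with the derivative bound on $\psi_z$, gives $|q_a-q|\le C\eta$. Consequently,

$$\nabla H(x)=\bar\chi\,(\delta+O(\eta))+\lambda\nabla\rho(x-o),$$

where $\bar\chi$ is the average of $\chi'(W_{\mu+e_a}(x))$.

*Case 1: $\kappa\le\|\delta\|<2\kappa$.* If $\bar\chi\ge4\lambda/\kappa$, then $\|\nabla H\|\ge\lambda$. Otherwise the error term is $O(\lambda\eta/\kappa)$, which is negligible compared with $\lambda$ for large $K$.

- If $t\le t_0$, then $\langle x-o,\delta\rangle\ge\kappa\|\delta\|/2$. Testing $\nabla H$ against $\delta$ gives $\|\nabla H\|\ge c\lambda$.
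- If $t>t_0$, optimality of $q$ gives $\langle\delta,\partial_t\Phi\rangle\ge0$. Moreover,
$$\langle\Phi(q)-o,\partial_t\Phi\rangle=t-w'(t)\langle\omega(0),\omega(s_0p)\rangle\ge t,$$
and $\|x-o\|\le t+3$. Testing against $\partial_t\Phi$ again gives $\|\nabla H\|\ge c\lambda$.

*Case 2: $\|\delta\|<\kappa$.* Now every $\chi'$ equals one, so $\|\nabla H-\bar\delta\|\le\lambda$, where $\bar\delta$ is the average of the $\delta_a$. We may assume $\|\delta\|\le C\eta$, since otherwise $\|\nabla H\|\ge\eta$.

Put $\nu=\nu_\mu(q)$, and note that $\partial_t\psi_\mu=\eta\big(-1+2\nu_+^2/(1+\nu_+^2)\big)$. Define

$$q'=\begin{cases}(p,\ t+\sqrt\eta),&\nu\le\frac12,\\ \big(p+\sqrt\eta\,(\mu-p)/s(t),\ t\big),&\frac12<\nu<2,\\ (p,\ t-\sqrt\eta),&\nu\ge2.\end{cases}$$

In each case $\mathrm d\psi_\mu(q)(q'-q)\le-c\eta^{3/2}$. The middle case uses $\langle\mu-p,\mu\rangle\ge0.48$. The last case forces $t>1$, so $q'\in\mathcal Q$ unless $\nu\le1/2$ and $t>K-\sqrt\eta$.

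Suppose $q'\in\mathcal Q$. Since $\|E\|\le2$, the averages of $|\nu_{\mu+e_a}(q)-\nu|$ and $|\langle\mu-p,e_a\rangle|$ are $O(2^K/\sqrt{N'})$. By the assumption on $N'$, the average of $\mathrm d\psi_{\mu+e_a}(q)(q'-q)$ is therefore also at most $-c\eta^{3/2}$. Optimality of $q_a$ and Taylor's formula give

$$\langle\delta_a,\Phi(q')-\Phi(q)\rangle\le\mathrm d\psi_{\mu+e_a}(q)(q'-q)+C\eta^2 .$$

Averaging yields $\|\bar\delta\|\ge c\eta$. For small $c_1$, it follows that $\|\nabla H\|\ge c\eta$.

Thus $\|\nabla H\|\le c/K$ forces $\|\delta\|\le C\eta$, $t>K-\sqrt\eta$ and $\nu\le1/2$. These imply (iii). ∎

For the next lemma, let $K\ge C\log T$, and put

$$N'=4^KN,\qquad d=4^KN',\qquad\sigma=128T^2,\qquad\tau=1/(16T).$$

Draw $\mu,e_1,\dots,e_{N'}$ independently from $\mathcal N(0,I_d/d)$, and let $E$ have rows $e_a$. The *label* of $a\in[N']$ is its residue modulo $N$. A sample consists of

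$$z^t=\mu+e_{a_t},\qquad U^t=E+\sigma G^t,\qquad t=1,\dots,T, \tag{6}$$

where the $a_t$ are uniform and the $G^t$ have $\mathcal N(0,1/d)$ entries, all independently.

For $u\in\mathbb R^{N'}$, define $\Theta(u)\in\Delta_N$ as follows. Sum $(u_a-\tau)_+$ over the indices with each label. Divide these sums by the larger of $1/8$ and their total. Give any missing mass to the first label.

A vector of norm at most $6\sigma$ has at most $36\sigma^2/\tau^2$ entries above $\tau$. On that ball, $\Theta$ is therefore $(C\sigma/\tau)$-Lipschitz from $\ell_2$ to $\ell_1$. This constant does not depend on $N'$.

**Lemma 3** (Fingerprinting). Let $p\in\mathbb B$ be computed from (6) and independent side information. Except with probability $0.01$, the inequality $\langle p,\mu\rangle\ge1/4$ implies that $\Theta(Ep)$ is supported on the labels of $a_1,\dots,a_T$.

*Proof.* Condition on the indices, and let $S$ be their set. Let $\zeta$ be either $\mu-\sum_{a\in S}e_a$ or some $e_a$ with $a\notin S$. In both cases $\zeta$ is uncorrelated with, and hence independent of, all the $z^t$.

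Consider one coordinate, multiplied by $\sqrt d$. The average of the keys $U^t$ observes $(e_a)_a$ with independent noise of variance $\sigma^2/T$. The covariance vector of $\zeta$ with $(e_a)_a$ has squared norm at most $T$. By Gaussian conditioning, the posterior mean of this coordinate has variance at most $T^2/\sigma^2$.

The posterior mean of $\zeta$ thus has norm at most $2T/\sigma=\tau/4$, except with probability $e^{-cd}$. Given the observations, the remainder is centered Gaussian with covariance at most $(T+1)I_d/d$. A union bound gives $|\langle p,\zeta\rangle|\le\tau$ for all choices of $\zeta$, with probability $0.99$.

On this event, no index outside $S$ contributes to $\Theta(Ep)$. If $\langle p,\mu\rangle\ge1/4$, then

$$\sum_{a\in S}(\langle p,e_a\rangle-\tau)_+\ge\tfrac14-(T+1)\tau\ge\tfrac18,$$

so no mass is missing. ∎

We next define the coloring. Let $L=N^2$ and $M=8L^2$, and give $\Delta_3$ its standard triangulation with vertices in $M^{-1}\mathbb Z^3$. Let $\pi_0=0$, and draw $\pi_1,\dots,\pi_L$ independently and uniformly from $[-1/4,1/4]$. Let $\pi(\cdot)$ interpolate linearly the values $\pi_j$ at the points $1/4+j/(4L)$, and be constant on each side of $[1/4,1/2]$.

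For a vertex $v$, put $\phi(v)=v_1-v_2-\pi(v_3)$. If

$$v_3\le\tfrac14,\qquad\text{or}\qquad v_3\le\tfrac12\ \text{ and }\ |\phi(v)|\le1/L,$$

give $v$ color 1 when $\phi(v)>0$ and color 2 otherwise. All other vertices get color 3. A vertex of color $c$ always has $v_c>0$.

Call $v$ *terminal* if $|v_1-v_2-\pi_L|\le1/L$. Across one triangle, $\phi$ varies by at most $(2+2L)/M\le1/(2L)$. In a triangle containing colors 1 and 2, a vertex of color 3 must therefore have $v_3>1/2$. Hence **every three-colored triangle has a terminal vertex**.

Encode each color by two bits, obtaining a table $Z\in\{0,1\}^I$ with $I=\Theta(M^2)$. Let $\ell=\lceil100\log_2I\rceil$, and give each entry a distinct address in $\{0,1\}^\ell$. Draw $X,Y\in(\{0,1\}^\ell)^I$ uniformly subject to

$$\langle X_i,Y_i\rangle\equiv Z_i\pmod 2\qquad\text{for all }i. \tag{7}$$

We use the junta theorem of Göös, Lovett, Meka, Watson and Zuckerman [15, Theorem 1]. For this block length, every rectangle $\mathcal X\times\mathcal Y$ and every integer $T\ge0$, there is a nonnegative combination $h$ of conjunctions of at most $T$ literals such that, under (7),

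$$\big|\mathbb P[(X,Y)\in\mathcal X\times\mathcal Y\mid Z]-h(Z)\big|\le2^{-c\ell}h(Z)+2^{-cT\ell}\qquad\text{for all }Z\in\{0,1\}^I. \tag{8}$$

**Lemma 4** (Hidden triangle). Let the two datasets of $T$ records be generated independently from $X$ and from $Y$, respectively. After a $1$-LDP protocol, let agent 2 output a list of $J=O(\log T)$ addresses. The probability that the list contains an address of a terminal vertex is at most $0.55$.

*Proof.* Compare with a run on fixed reference datasets. As in [9], the density of the transcript is a product of one factor for each agent. By group privacy, each factor is at most $e^T$. Average over the datasets, and absorb the output rule into agent 2's factor. A $[0,1]$-valued function is an average of indicators. So the probability of each list, as a function of $(X,Y)$, is $e^{2T}$ times an average of rectangle indicators.

There are $2^{O(\log^2T)}$ lists. By (8), each list $o$ has a nonnegative combination $h_o$ of conjunctions of width at most $T$ such that

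$$\sum_o\big|\mathbb P[o\mid Z]-h_o(Z)\big|\le0.01\qquad\text{for every }Z\in\{0,1\}^I.$$

This includes tables that do not encode one of our colorings. Let $\lambda_Z(i)$ be the total weight, over all $o$, of the conjunctions that are satisfied by $Z$ and involve entry $i$. Then $\sum_i\lambda_Z(i)\le1.01T$.

We now use a relational adversary argument in the manner of [16], [17]. Given $Z,Z'$, form a table $Z''$ that copies $Z_i$ if $\lambda_Z(i)\ge\lambda_{Z'}(i)$ and copies $Z_i'$ otherwise. Passing from $Z$ and from $Z'$ to $Z''$ falsifies conjunctions of combined weight at most

$$V=\sum_{i:\,Z_i\ne Z_i'}\min\{\lambda_Z(i),\lambda_{Z'}(i)\}.$$

Since $\sum_oh_o(Z'')\le1.01$, any disjoint sets of lists $O,O'$ satisfy

$$\mathbb P[O\mid Z]+\mathbb P[O'\mid Z']\le1.03+V. \tag{9}$$

Choose $j$ uniformly in $[L]$, and obtain $\pi'$ and $Z'$ by resampling $\pi_j,\dots,\pi_L$. Divide $\{1/4<v_3\le1/2\}$ into the $L$ strips between consecutive interpolation points. The tables can differ only in strip $j$ and in later strips.

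Strip $j$ contributes at most $1.01T/L$ to $\mathbb EV$, because $j$ is independent of $Z$. In a later strip, a difference at $v$ requires $|\phi(v)|\le1/L$ or $|\phi'(v)|\le1/L$. Given $j$ and $Z$, the second event has probability at most $8/L$, since $\pi'(v_3)$ has density at most $4$. We charge it to $\lambda_Z$, and treat the first event symmetrically. Thus $\mathbb EV\le18T/L$.

Let $O$ consist of the lists that contain a terminal address for $\pi$ but none for $\pi'$, and define $O'$ symmetrically. The value $\pi_L'$ is independent of $Z$, so a list produced under $Z$ contains a terminal address for $\pi'$ with probability at most $4J/L$. If $P$ is the probability in the lemma, averaging (9) gives

$$2P\le1.03+(18T+8J)/L\le1.1.\qquad∎$$

### B. Proof of Theorem 1

**Step 1: The sparsifying map.** Fix $R=O(\log N)$ partitions of the labels into three classes, such that any three labels lie in three different classes of some partition. Random partitions have this property. Also fix codewords $c_1,\dots,c_N\in\{\pm1\}^\ell$ whose pairwise inner products are at most $\ell/5$ in absolute value.

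The map has $R$ rounds with $32$ *slots* each. A slot specifies a residue of $(Mv_1,Mv_2)$ modulo $4$ and one of the two color bits. Order the $J=32R$ slots by round.

Given $\theta\in\Delta_N$ and proposed answers $\beta\in\{0,1\}^J$, round $j$ does the following.

1. Compute the class masses $\bar\theta\in\Delta_3$ for partition $j$. Let $\vartheta_v$ be the barycentric weights of $\bar\theta$ in the triangulation.
2. For each slot $i$ of the round, form the *request*
$$a_i=\sum_v\min\{1,(2-M\|\bar\theta-v\|_\infty)_+\}\,\big(\mathrm{address}(\iota),X_\iota\big)\in[0,1]^{2\ell}.$$
The sum is over vertices with the slot's residue, and $\iota$ is the table entry of $v$ for the slot's bit. At most one term is nonzero. If $\vartheta_v>0$, the coefficient of $v$ is one.
3. Read a proposed color for each vertex from the two bits of $\beta$ in its slots. If they do not encode a color $c$ with $v_c>0$, use the first such color. Let $\theta^+_c$ be the total weight $\vartheta_v$ of the vertices with proposed color $c$.
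4. Rescale $\theta$ within each class so that class $c$ has mass $\theta_c^+$.

We have $\theta_c^+\le\sum_v\vartheta_vMv_c=M\bar\theta_c$. So the last operation is well defined, does not enlarge the support, and is $CM$-Lipschitz in $\ell_1$.

After the final round, put $u=\sum_j\theta_jc_j$, and write $\mathcal A(\theta,\beta)=(a_1,\dots,a_J,u)$, as a function of the initial $\theta$. Each coordinate of $\mathcal A(\Theta(\cdot),\beta)$ lies in $[-1,1]$ and is $\Lambda$-Lipschitz on the ball of radius $6\sigma$, where $\Lambda=2^{O(\log^2T)}$ does not depend on $K$. Choose $K=O(\log^2T)$ so that

$$\sigma\Lambda2^{-K}\le c/N. \tag{10}$$

For a fixed $\theta$, the *honest run* uses the true colors. Call a slot *active* if some vertex with its residue has positive weight in that run. Let $\beta^*$ hold the true bits in the active slots and zeros elsewhere. Induction over the rounds gives two properties.

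- **(P1)** If $\beta$ agrees with $\beta^*$ on the active slots before $i$, then $a_i$ has its honest value. If in addition $i$ is inactive, flipping $\beta_i$ does not change $\mathcal A$.
- **(P2)** If $\beta$ agrees with $\beta^*$ on all active slots, then $\mathcal A(\theta,\beta)=\mathcal A(\theta,\beta^*)$.

If all three masses $\theta^+_c$ are positive in some honest round, an active slot requests a terminal vertex. Otherwise each round eliminates a class, and by the choice of partitions at most two labels survive. In that case one surviving label has $\langle u,c_j\rangle\ge0.4\ell$, while every label outside the initial support has $\langle u,c_j\rangle\le0.2\ell$.

**Step 2: The losses.** Agent 1 has the variable $(x,b)\in\mathbb R^{n_0}\times\mathbb R^J$ and the records $\varphi_1^t=z^t$, $\xi_1^t=(U^t,X)$ from (6). Agent 2 has a variable $x_2$ of the same length as $\mathcal A$, and each of its records is $Y$. Inside the losses, $z$ is replaced by zero if $\|z\|>4$, and $U$ is replaced by zero if $\|U\|>3\sigma$. Set $h_1=H_z(x)/8$.

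We first extend $\mathcal A$ smoothly in $x$. Fix $\xi_1$, $\beta$ and one coordinate $f_0(p)$ of $\mathcal A(\Theta(Up),\beta)$. Define

$$\tilde f(x)=\min\Big\{1,\ \min_{p\in\mathbb B}\big[f_0(p)+\tfrac2\kappa(\|x-\Phi_K(p)\|-2\kappa)_+\big]\Big\}.$$

Suppose $\|x-\Phi_K(p)\|\le2\kappa$. Any $p'$ that gives a smaller value than $p$ has $\|x-\Phi_K(p')\|\le3\kappa$. By Lemma 2(ii), $|\tilde f(x)-f_0(p)|\le C\sigma\Lambda2^{-K}$.

Replace $\tilde f$ by its Lasry–Lions regularization [20],

$$x\mapsto\sup_{x'}\inf_{x''}\Big\{\tilde f(x'')+\frac{\|x'-x''\|^2}{2\varsigma}-\frac{\|x-x'\|^2}{\varsigma}\Big\}.$$

This function is $(2/\kappa)$-Lipschitz and has an $O(1/\varsigma)$-Lipschitz gradient in every dimension. For $\varsigma=c\kappa^2$, its value at $x$ lies between the infimum and supremum of $\tilde f$ on the ball of radius $\kappa$ about $x$.

Next, fix a smooth function $S:\mathbb R\to[0,1]$ that equals $0$ below $1/4$ and $1$ above $3/4$. Extend any function of Boolean variables to real inputs $b$ by taking its expectation under independent bits with means $S(b_i)$. Applied to $\beta$, this gives a smooth map $\tilde{\mathcal A}(x,b;\xi_1)$. Its request in slot $i$ depends on $b$ only through earlier rounds. Set

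$$l_1=\Gamma_1^{-1}\big(\tilde{\mathcal A}(x,b;\xi_1),\,b\big),\qquad l_2=0.$$

Let $B_Y$ be the same type of extension of the Boolean function $(\mathrm{address}(\iota),x')\mapsto\langle x',Y_\iota\rangle\bmod2$, with value zero at unused addresses. For $A=(a_1,\dots,a_J,u)$, put $\varepsilon_i=b_i-B_Y(a_i)$, and define

$$\mathcal G(A,b,x_2)=\rho(x_2-A)+\sum_{i=1}^J\Big[\Omega(b_i)-\frac1{1+\varepsilon_i^2}\prod_{j<i}Q(\varepsilon_j)\Big].$$

Here $Q$ is smooth, even and nonincreasing on $[0,\infty)$. It equals $1$ on $[-0.1,0.1]$ and vanishes outside $(-0.2,0.2)$. The function $\Omega$ is convex with a $1$-Lipschitz derivative, vanishes on $[0,1]$, and has slope $\pm1$ outside $[-1,2]$. The gates resemble the chain construction of [18].

Set $h_2(x_2,y;Y)=\Gamma_2^{-1}\mathcal G(A,b,x_2)$, where $(A,b)=2\Gamma_1y$. With $\bar{\mathcal A}=\mathbb E_{\xi_1}\tilde{\mathcal A}$, the objective is

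$$F=\tfrac18H(x)+\Gamma_2^{-1}\mathcal G\big(\bar{\mathcal A}(x,b),b,x_2\big). \tag{11}$$

The first two derivatives of $\tilde{\mathcal A}$ and $\mathcal G$ have polylog bounds, and $\mathcal G\ge-J$. Suitable polylog values of $\Gamma_1$ and $\Gamma_2$ therefore ensure Assumption 1. We enlarge $\Gamma_2$ so that the second term of (11) has $x$-gradient at most $c/(16K)$, with $c$ from Lemma 2(iii).

The aggregate has dimension $O(J\ell)=O(\log^2T)$. The decisions have dimension $O(Kd^2)=2^{O(\log^2T)}$. Larger values of $r$ and $n$ are reached by adding unused coordinates.

**Step 3: Stationary points reproduce the honest run.** Suppose that $\mu,E$ satisfy the hypotheses of Lemma 2(iii). Suppose also that $\|\nabla F\|\le\alpha:=1/(\Gamma_2\Gamma_3)$, where $\Gamma_3$ is a sufficiently large polylog factor.

Then $\|\nabla H(x)\|\le c/K$. So $p=p(x)$ satisfies $\langle p,\mu\rangle\ge1/4$ and $\|x-\Phi_K(p)\|\le\kappa$. Put $\theta=\Theta(Ep)$.

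For a fresh key $U=E+\sigma G$, we have $\mathbb E\|Up-Ep\|\le2\sigma\sqrt{N'/d}=2\sigma2^{-K}$, and $\|U\|>3\sigma$ has probability at most $e^{-cd}$. By (10) and Step 2,

$$\|\bar{\mathcal A}(x,\beta)-\mathcal A(\theta,\beta)\|_\infty\le1/N\qquad\text{for all }\beta\in\{0,1\}^J. \tag{12}$$

We claim that $|\varepsilon_i|\le0.1$ for all $i$. Suppose that $i$ is the first violation. By induction, (P1) and (12) show that every active request up to slot $i$ is within $1/N$ of its honest Boolean value. By (7), $B_Y$ returns the true bit on such a request. Thus $S(b_j)=\beta_j^*$ for every active $j<i$.

Differentiate $\mathcal G(\bar{\mathcal A}(x,b),b,x_2)$ with respect to $b_i$. With $A$ held fixed, every nonzero term has the sign of $\varepsilon_i$. Their sum is at least an absolute constant in magnitude. This comes from the term $-(1+\varepsilon_i^2)^{-1}$ if $|\varepsilon_i|\le2$, and from $\Omega$ otherwise.

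It remains to bound the terms that involve $\partial\bar{\mathcal A}/\partial b_i$. The term from $\rho$ is at most $\mathrm{polylog}/\Gamma_3$, by stationarity in $x_2$. All the others contain the factor $Q(\varepsilon_i)$, and there are three cases.

- If $|\varepsilon_i|\ge0.2$, this factor is zero.
- If $|\varepsilon_i|<0.2$ and $i$ is active, then $b_i$ is within $0.2$ of a bit. So $S'(b_i)=0$, and the terms vanish.
- If $i$ is inactive, (P1) and (12) bound the terms by $\mathrm{polylog}/N$.

The derivative is therefore at least an absolute constant in magnitude. This contradicts $\|\nabla F\|\le\alpha$ and proves the claim.

The same induction now gives $S(b_j)=\beta_j^*$ in all active slots. By (P2), (12) and stationarity in $x_2$,

$$\|x_2-\mathcal A(\theta,\beta^*)\|_\infty\le0.01. \tag{13}$$

**Step 4: Privacy.** Draw $\mu,E,\pi,X,Y$ as above, and run the algorithm. From $\hat x_2$, agent 2 can compute two objects. The first is the list of $J$ addresses obtained by rounding its request blocks. The second is a label $\hat\jmath$ that maximizes the inner product of its last block with $c_j$.

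Consider the following four events.

1. The pair $\mu,E$ violates the hypotheses of Lemma 2(iii). By Gaussian concentration, this has probability at most $0.01$.
2. The conclusion of Lemma 3 fails for $p(\hat x)$, where $\hat x_1=(\hat x,\hat b)$. This has probability at most $0.01$, even if $\hat x_1$ depends on both datasets, because $X,Y$ are independent of $\mu,E$.
3. The list contains a terminal address. By Lemma 4, this has probability at most $0.55$.
4. The label $\hat\jmath$ is the label of some $a_t$.

To bound the last event, fix the instance and replace record $t$ of agent 1 by an independent copy. The label of the original $a_t$ is then uniform and independent of $\hat\jmath$. Since $\hat\jmath$ is computed from the transcript and agent 2's data, privacy bounds the original probability of a match by $e/N$. The event thus has probability at most $eT/N<0.03$.

Suppose that the first two events do not occur and that $\|\nabla F(\hat{\boldsymbol x})\|\le\alpha$. Then (13) holds with $\theta$ supported on the sampled labels. The dichotomy at the end of Step 1 forces the third or the fourth event. Hence

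$$\mathbb P[\|\nabla F(\hat{\boldsymbol x})\|\le\alpha]\le0.6 .$$

Some fixed instance therefore has failure probability at least $0.4$. Since $1/\alpha$ is polylog, the theorem follows. ∎
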